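\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bd}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\mcal}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ttot}{\bd{T}_{\mathrm{tot}}}
\newcommand{\Dtot}{D_{\mathrm{tot}}}

\begin{document}

\title{A Superpolynomial Initialization Barrier for Tomography of Pure Matrix Product States with Adaptive Single-Qubit Measurements}
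\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix product states (MPSs) can be reconstructed efficiently when entangling gates are available during the measurement. With single-qubit measurements, the known guarantees require extra structure or a warm start. In this paper, we show that no adaptive choice of single-qubit measurements removes this requirement for methods based on expectation values. We construct an ensemble of pure $n$-qubit states of bond dimension at most $n$ over which the expectation value of every bounded separable observable has variance $n^{-\Omega((\log\log n)^{1/3})}$. Every statistical query algorithm that uses separable measurements therefore needs superpolynomially many queries or superpolynomial precision, even to reach inverse-polynomial fidelity. Every protocol that retains $O(\log n)$ bits from a separable measurement of each copy needs superpolynomially many copies. The bounds are unconditional and allow arbitrary feed-forward between the qubits, a model in which any two orthogonal pure states are perfectly distinguishable. We also prove that a Riemannian gradient method with single-qubit measurements reconstructs the same states from a warm start with polynomially many copies. The superpolynomial cost thus lies entirely in the initialization.
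\end{abstract}

\section{Introduction}
\subsection{Background}

Quantum state tomography (QST) produces a classical description of an unknown state from measurements on identical copies. Its cost is exponential in the number $n$ of qubits unless the state has some structure. In one dimension, the standard structure is a small bond dimension $r$. It leads to matrix product states (MPSs) in the pure case and to matrix product operators (MPOs) in the mixed case.

With entangled measurements, this structure is sufficient. The sequential scheme of Cramer et al.\ \cite{cramer} learns every MPS with $\operatorname{poly}(n,r)$ copies and time, and it only uses expectation values of polynomially many observables. For MPOs, polynomially many copies measured in Haar random bases give a small Frobenius error \cite{qin}. Both methods entangle the whole system before reading it out, which is the most demanding part of an experiment.

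Much less is known when each qubit is measured on its own. Cai, Li, Zhang and Zhang \cite{cai} treat QST with Pauli observables as tensor-train (TT) completion and prove linear convergence of an online Riemannian gradient descent (RGD) from a warm start. Their initialization uses exponentially many measurement settings, and they propose adaptive selection of the observables as a direction for further work. Other results give reason for optimism. Generalized GHZ states are exponentially hard for a fixed informationally complete product measurement \cite{jameson}, but adaptivity between copies allows all states of constant sparsity to be learned efficiently \cite{lee}. Adaptive single-qubit measurements can even be exponentially better than nonadaptive global ones \cite{goldar}.

Single-qubit measurements become stronger still with \emph{feed-forward}, where the basis for one qubit depends on the outcomes of other qubits of the same copy. In this model, any two orthogonal pure states can be distinguished without error \cite{walgate}, and every pure state can be certified with $O(n)$ copies at constant accuracy \cite{gho}. This raises the following question. \emph{Can single-qubit measurements, with all possible adaptivity, replace the entangling circuits in efficient MPS tomography?}

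\subsection{Main Results}

We answer this question in the negative for two classes of algorithms. The first consists of statistical query algorithms, which see the state only through approximate expectation values. This is the usual model for gradient methods, spectral methods and methods built on averaged classical shadows. The second consists of protocols that retain few bits from each copy, as happens when one Pauli observable is measured per shot. It contains both the initialization and the iteration of \cite{cai}. We allow all separable measurements and unlimited classical computation.

\emph{Our first contribution is an ensemble of pure MPSs on which every separable observable is constant up to a superpolynomially small variance} (\cref{thm:ensemble}). \emph{Our second contribution is an RGD algorithm with feed-forward that reconstructs these states efficiently from a warm start} (\cref{thm:warm}). Together they give the following statement.

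\begin{theorem}[Informal version of \cref{thm:ensemble,thm:lower,thm:warm}]
There is a family of pure $n$-qubit states of bond dimension at most $n$ with the following properties, where $\Lambda=n^{\Omega((\log\log n)^{1/3})}$.
\begin{enumerate}
\item No algorithm reaches expected fidelity $2/\Lambda$ from $\Lambda$ adaptively chosen separable expectation values of accuracy $1/\Lambda$.
\item No algorithm reaches expected fidelity $2/\Lambda$ from $\Lambda$ copies, if each copy undergoes an adaptively chosen separable measurement with at most $\Lambda$ outcomes.
\item From an initial estimate within a suitable distance $1/\operatorname{poly}(n)$, two-outcome measurements implemented qubit by qubit give error $\epsilon$ with $\operatorname{poly}(n,1/\epsilon)$ copies and time.
\end{enumerate}
\end{theorem}

To our knowledge, this is the first superpolynomial lower bound for learning pure MPSs that allows feed-forward. Combined with \cite{cramer}, it separates separable from entangled observables for this task. The exponential lower bounds in \cite{jameson,gho} forbid or limit feed-forward, and they rest on a pair of states with nearly equal outcome distributions. Data hiding \cite{dlt,lw} provides such pairs among mixed states. For pure states, the theorem of \cite{walgate} excludes them. We must instead show that, although each pair is distinguished by some measurement, no single measurement is useful for a noticeable fraction of the family.

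The passage from a variance bound to a learning lower bound is standard \cite{kearns,feldman,ahs}. Quantum statistical queries were introduced in \cite{agy}. Related hardness results concern stabilizer states \cite{gl}, few-body queries \cite{kumar} and low-degree tests \cite{chen}. The new part here is the ensemble. Its construction borrows three ideas. The first is that a few linear constraints localize a log-concave measure to a low-dimensional piece \cite{ls}. The second is that a random state has small overlap with all product vectors simultaneously \cite{gfe,bmw}. The third is the random coding argument for stabilizer codes \cite{crss}.

Our lower bounds do not cover algorithms that store the complete outcome string of every copy and process these strings other than through averages. They also require the bond dimension to grow, and they say nothing about constant $r$.

\subsection{Notation}
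Bold letters denote matrices, blackboard letters denote sets and spaces, and calligraphic letters denote linear maps. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A Pauli string is an unnormalized tensor product of the matrices $\bd{I},\bd{X},\bd{Y},\bd{Z}$. A product vector is a tensor product of single-qubit unit vectors. For a $D\times D$ matrix $\bd{A}$, we set $|\bd{A}\rra=D^{-1/2}\sum_{a,b}\bd{A}(a,b)|a\ra|b\ra$, which is a unit vector when $\bd{A}$ is unitary. For unit vectors, $\dist(\phi,\psi)=\min_{|z|=1}\|\phi-z\psi\|$. We write $\log$ for the logarithm in base two.

\section{Preliminaries}
This section fixes the measurement model and recalls the facts about tensor trains and Pauli strings that we need.

\subsection{Separable Measurements and Statistical Queries}\label{sec:model}

\textit{Separable observables.} A measurement $\{\bd{E}_a\}$, with $\bd{E}_a\succeq0$ and $\sum_a\bd{E}_a=\bd{I}$, is \emph{separable} if each $\bd{E}_a$ is a nonnegative combination of projectors onto product vectors. Every protocol made of single-qubit operations and classical communication is separable, whatever the order of the qubits and the number of rounds. A \emph{separable observable} is a matrix $\bd{O}=\sum_af_a\bd{E}_a$ with $\{\bd{E}_a\}$ separable and $f_a\in[-1,1]$. After refining the outcomes, it has the form
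\begin{equation}\label{eq:sep}
\bd{O}=\sum_a f_a c_a|b_a\ra\la b_a|,\qquad \sum_ac_a|b_a\ra\la b_a|=\bd{I},\qquad c_a\ge0,\quad |f_a|\le1,
\end{equation}
with product vectors $b_a$. It may act nontrivially on all the qubits.

\textit{Statistical queries.} A separable statistical query to $\psi$ with tolerance $\tau$ specifies a separable observable $\bd{O}$. The answer may be any number within $\tau$ of $\la\psi|\bd{O}|\psi\ra$. An average over $O(\tau^{-2}\log(1/\beta))$ shots is a valid answer with probability $1-\beta$.

\textit{Feed-forward observables.} By \cite{walgate}, two orthogonal vectors $\phi_+$ and $\phi_-$ can be distinguished perfectly one qubit at a time. Indeed, the partial trace of $|\phi_+\ra\la\phi_-|$ onto the first qubit is traceless, so its diagonal vanishes in some orthonormal basis. Measuring in that basis leaves two orthogonal vectors on the remaining qubits, and the step can be repeated. For orthogonal unit vectors $\phi$ and $\chi$, we apply this to $\phi_\pm=\phi\pm\chi$ and assign the values $\pm1$ to the two answers. This gives a two-outcome separable observable $\bd{O}_{\phi,\chi}$ with
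\begin{equation}\label{eq:walgate}
\bd{O}_{\phi,\chi}\,\phi=\chi .
\end{equation}
If $\phi$ and $\chi$ are MPSs, each basis is computed by a contraction of polynomial cost.

\subsection{Matrix Product States and Related Tensor Operations}\label{sec:tt}

A pure state has \emph{bond dimension at most $r$} if its Schmidt rank is at most $r$ across every cut of the chain. We may also group the qubits into $p$ consecutive blocks, each of dimension at most $d$. The Schmidt ranks $\bd{r}=(r_1,\dots,r_{p-1})$ between the blocks then form the TT rank, with maximum $r_{\max}$. We write $\lambda_{\min}$ for the smallest nonzero Schmidt coefficient at these cuts.

The vectors of TT rank $\bd{r}$ form a manifold $\bb{M}_{\bd{r}}$. Its tangent space $\bb{T}$ at $\phi$ contains $\phi$, has complex dimension at most $pdr_{\max}^2$, and consists of vectors of TT rank at most $2\bd{r}$. Let $\bd{\Pi}_i$ and $\bd{\Pi}_i'$ project onto the left and right Schmidt spaces of $\phi$ at cut $i$, with $\bd{\Pi}_0=1$. The orthogonal projector onto $\bb{T}$ satisfies \cite{lov}
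\begin{equation}\label{eq:tangent}
\bd{I}-\mcal{P}_{\bb{T}}=\sum_{i=1}^{p-1}(\bd{\Pi}_{i-1}\otimes\bd{I}-\bd{\Pi}_i)\otimes(\bd{I}-\bd{\Pi}_i').
\end{equation}
The TT singular value decomposition \cite{oseledets} returns a vector of TT rank at most $\bd{r}$ and satisfies $\|\operatorname{TTSVD}_{\bd{r}}(\phi)-\phi\|\le\sqrt p\,\|\psi-\phi\|$ for every vector $\phi$ and every $\psi\in\bb{M}_{\bd{r}}$.

\subsection{Majorana Degree and Stabilizer States}\label{sec:majorana}

\textit{Degree.} Fix an integer $j$ and put $N=2j+1$ and $D=2^j$. We call a system of $j$ qubits a \emph{cell}. The Jordan--Wigner construction gives $N$ pairwise anticommuting Pauli strings $\bd{\gamma}_1,\dots,\bd{\gamma}_N$ on a cell, whose product is a multiple of $\bd{I}$. Every Pauli string $\bd{P}$ on the cell is proportional to $\prod_{a\in S}\bd{\gamma}_a$ for exactly two sets $S$, which are complementary. The size of the smaller set is the \emph{degree} $\deg\bd{P}\in\{0,\dots,j\}$. Ignoring phases, we have
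\begin{equation}\label{eq:triangle}
|\deg(\bd{P}\bd{P}')-\deg\bd{P}|\le\deg\bd{P}' .
\end{equation}
Let $\bb{H}_w$ be the complex span of the strings of degree $w$. Its dimension is $\binom Nw\ge2^w$.

\textit{The spin group.} The unitaries $\exp(\sum_{a<b}x_{ab}\bd{\gamma}_a\bd{\gamma}_b)$ with real $x_{ab}$ generate a compact group $\bb{G}$. Conjugation by such a unitary rotates $\bd{\gamma}_1,\dots,\bd{\gamma}_N$ by $e^{2\bd{A}}\in SO(N)$, where $\bd{A}$ is the antisymmetric matrix with upper entries $x_{ab}$. Every rotation occurs, and it determines the unitary up to a phase. Conjugation preserves $\bb{H}_w$ and acts on it as the $w$-th exterior power of the rotation. For $0\le w\le j$, these representations are irreducible and pairwise inequivalent \cite[Lectures 19 and 20]{fh}.

\textit{Stabilizer states.} A stabilizer state on $\nu$ qubits has density matrix $2^{-\nu}\sum_{\bd{P}\in\bb{S}}\pm\bd{P}$, where $\bb{S}$ is a set of $2^\nu$ Pauli strings that contains $\bd{I}$. Across any bipartition of the qubits, its nonzero Schmidt coefficients are all equal \cite{fattal}.

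\section{Hiding a Matrix Product State from Separable Observables}\label{sec:construction}

The hard states are built from two components. An encoder hides all Pauli strings whose degrees on two paired cells are very different. A stabilizer state is then chosen so that each of its remaining strings extends along the entire chain. Throughout, $j$ is larger than a suitable absolute constant.

\subsection{An Encoder that Hides Unequal Degrees}

\begin{proposition}[Encoder]\label{prop:encoder}
Let $\theta=N^{1/9}$. There exist an integer $L\le j^{80}$, a linear map $\bd{T}:\bb{C}^D\otimes\bb{C}^D\to(\bb{C}^2)^{\otimes L}$ and an $L$-qubit density matrix $\bd{\omega}$ such that
\begin{equation}\label{eq:isometry}
\|\bd{T}^\dagger\bd{T}-\bd{I}\|\le e^{-\sqrt j/7},
\end{equation}
and, for all product vectors $b$ and all Pauli strings $\bd{P},\bd{P}'$ on a cell,
\begin{equation}\label{eq:hide}
\big|\la b|\bd{T}(\bd{P}\otimes\bd{P}')\bd{T}^\dagger|b\ra\big|\le D^3\,\theta^{-|\deg\bd{P}-\deg\bd{P}'|}\,\la b|\bd{\omega}|b\ra .
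\end{equation}
\end{proposition}

The mechanism is that, for every product vector $b$, the vector $\bd{T}^\dagger b$ is essentially an element of $\bb{G}$ multiplied by a matrix of low degree. Conjugation by such a matrix almost preserves the degree. The prefactor $D^3$ costs only a constant per qubit of the cell, while $\theta$ tends to infinity. This difference is the source of the superpolynomial bound.

\subsection{A Stabilizer State with Few Balanced Strings}

We use the parameters
\begin{equation}\label{eq:parameters}
q=j^{80},\qquad J=jq,\qquad k=\lfloor(\log j)^{1/3}\rfloor,\qquad t=J/200,\qquad s=J/k^{3/2}.
\end{equation}
A \emph{register} consists of $q$ cells, and hence of $J$ qubits. Consider a chain of $k$ \emph{sites}, where site $i$ holds two registers $A_i$ and $B_i$. The total dimension is $\Dtot=2^{2kJ}$.

\begin{definition}[Profile and Imbalance]
The degree of a Pauli string on a register is the sum of its degrees on the $q$ cells. The \emph{profile} $\bd{w}$ of a Pauli string on the chain is the list of its degrees on all $2kq$ cells. Its \emph{imbalance} is
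$$
\Delta(\bd{w})=\sum_{i=1}^k\big|(\text{degree on }A_i)-(\text{degree on }B_i)\big|.
$$
A profile is \emph{balanced} if $\Delta(\bd{w})\le s$. The span of the strings with profile $\bd{w}$ is denoted by $\bb{H}_{\bd{w}}$.
\end{definition}

\begin{proposition}[Stabilizer Chain]\label{prop:chain}
There is a stabilizer state $\Sigma$ on the chain with the following properties.
\begin{enumerate}
\item Its Schmidt rank across every cut between two sites is at most $4^J$.
\item Let $\bb{S}_{\bd{w}}$ be the set of its stabilizer strings with profile $\bd{w}$. For every nonzero balanced profile,
\begin{equation}\label{eq:dilute}
|\bb{S}_{\bd{w}}|\le2^{J-(k-1)t}\dim\bb{H}_{\bd{w}} .
\end{equation}
\end{enumerate}
\end{proposition}

Each of the $k-1$ bonds contributes a factor $2^{-t}$ to \eqref{eq:dilute}, but the Schmidt rank does not grow with $k$.

\subsection{The Hard Ensemble}

Let $\bd{G}$ be the tensor product of $2kq$ independent Haar random elements of $\bb{G}$, one for each cell. Let $\Ttot=\bd{T}^{\otimes kq}$, where the encoder with index $(i,h)$ acts on cell $h$ of $A_i$ and cell $h$ of $B_i$. We place the output blocks on a line in lexicographic order of $(i,h)$ and define
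\begin{equation}\label{eq:state}
\psi=\frac{\Ttot\,\bd{G}\,\Sigma}{\|\Ttot\,\bd{G}\,\Sigma\|}.
\end{equation}
Any further qubits are appended in the state $|0\ra$. The learner may know $\bd{T}$ and $\Sigma$, so only $\bd{G}$ is hidden.

\begin{theorem}[Concentration of Separable Observables]\label{thm:ensemble}
There are absolute constants $c>0$ and $r_0$ such that the following holds. Let $r\ge r_0$, $n\ge(\log r)^2$ and
$$
\Gamma=r^{c(\log\log r)^{1/3}} .
$$
There is a random pure $n$-qubit state $\psi$, always of bond dimension at most $r$, such that:
\begin{enumerate}
\item $\operatorname{Var}\la\psi|\bd{O}|\psi\ra\le1/\Gamma$ for every separable observable $\bd{O}$;
\item the mean state $\bar{\bd{\rho}}=\bb{E}|\psi\ra\la\psi|$ satisfies $\|\bar{\bd{\rho}}\|\le1/\Gamma$;
\item for a fixed division into consecutive blocks of dimension at most $r$, the TT rank of $\psi$ is deterministic and $\lambda_{\min}\ge1/(2\sqrt r)$.
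\end{enumerate}
\end{theorem}

The proofs of the two propositions and of \cref{thm:ensemble} follow the technical lemmas of \cref{sec:lemmas}.

\section{Tomography without and with a Warm Start}

\subsection{Lower Bounds for Initialization}

\begin{theorem}[Hardness of Initialization]\label{thm:lower}
Let $\psi$ and $\Gamma$ be as in \cref{thm:ensemble}. Consider a randomized adaptive algorithm, with no limit on its running time, that outputs a density matrix $\bd{\rho}_{\mathrm{rec}}$.
\begin{enumerate}
\item If it makes at most $Q$ separable statistical queries of tolerance $\tau$, then there are valid answers for which
$$
\bb{E}\la\psi|\bd{\rho}_{\mathrm{rec}}|\psi\ra\le\frac1\Gamma+\frac{Q}{\tau^2\Gamma}.
$$
\item If it measures at most $M$ copies one at a time, each by a separable measurement with at most $B$ outcomes, then
$$
\bb{E}\la\psi|\bd{\rho}_{\mathrm{rec}}|\psi\ra\le\frac1\Gamma+\frac{MB}{2\sqrt\Gamma}.
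$$
\end{enumerate}
\end{theorem}

\begin{proof}
We may fix the internal randomness of the algorithm. In both parts we compare the true run with a reference run on $\bar{\bd{\rho}}$. The output of the reference run is independent of $\psi$, so its expected fidelity with $\psi$ is at most $\|\bar{\bd{\rho}}\|\le1/\Gamma$.

For the first part, the reference run receives the answers $\Tr(\bd{O}\bar{\bd{\rho}})$. In the true run, we give the same answer whenever it is valid, and the exact value otherwise. The queries of the reference run do not depend on $\psi$. By Chebyshev's inequality, all of its answers are valid for $\psi$ except with probability $Q/(\tau^2\Gamma)$. When they are valid, the two runs coincide.

For the second part, we couple the outcomes of the two runs optimally as long as their histories agree. The probability that they ever disagree is at most
$$
\sum_{i=1}^M\bb{E}\,\frac12\sum_a\big|\la\psi|\bd{E}_a^{(i)}|\psi\ra-\Tr(\bd{E}_a^{(i)}\bar{\bd{\rho}})\big|,
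$$
where $\{\bd{E}_a^{(i)}\}$ is the $i$-th measurement of the reference run. Each $\bd{E}_a^{(i)}$ is a separable observable independent of $\psi$, so each absolute value has mean at most $\Gamma^{-1/2}$.
\end{proof}

Taking $r=n$ and $\Lambda=\Gamma^{1/6}$ gives the first two parts of the informal theorem.

\begin{remark}[Frobenius error]
The bounds also apply to estimators that are not positive semidefinite, such as those of \cite{cai}. Suppose that a matrix is within Frobenius distance $1/2$ of $|\psi\ra\la\psi|$. Its projection onto the convex set of density matrices is at least as close, and therefore has fidelity at least $1/2$. The matrix $|\psi\ra\la\psi|$ is an MPO of bond dimension at most $r^2$.
\end{remark}

\begin{remark}[Larger measurement blocks]
The construction uses at most $(\log r)^2$ qubits, and the idle qubits can be placed between them without changing the bond dimension. Hence \cref{thm:lower} also holds for measurements that are only separable across disjoint blocks of at most $n/(\log r)^2$ adjacent qubits. Each block then contains at most one active qubit, so the induced measurement on the active qubits is separable. The same argument extends the theorem to qudits.
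\end{remark}

\subsection{Riemannian Gradient Descent with Feed-Forward}

To locate the difficulty in the initialization, we need a local convergence theorem that applies to the hard states. The theorem of \cite{cai} does not give this at polynomial cost. It requires exponentially many shots, and its step size depends on the spikiness of the Pauli coefficient tensor. That spikiness is at least $2^{n/2}$ for every density matrix, because the identity coefficient equals $2^{-n/2}$. We keep the tangent step and the TTSVD retraction of \cite{cai}, but we measure the tangent coordinates directly with the observables \eqref{eq:walgate}. Measurements of this type were used for single-parameter estimation in \cite{zzj}.

\begin{algorithm}[H]
\caption{Feed-forward RGD}\label{alg:rgd}
\begin{algorithmic}
\STATE \textbf{Initialization:} a unit vector $\phi_0\in\bb{M}_{\bd{r}}$ and a tolerance $\tau$.
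\FOR{$i=0,1,2,\dots$}
\STATE Let $\bb{T}_i$ be the tangent space at $\phi_i$.
\STATE Choose a real basis $\{\chi_a\}$ of $\{\chi\in\bb{T}_i:\la\phi_i|\chi\ra=0\}$ that is orthonormal for $\operatorname{Re}\la\cdot|\cdot\ra$.
\STATE Obtain $y_a$ within $\tau$ of $\la\psi|\bd{O}_{\phi_i,\chi_a}|\psi\ra$ for every $a$.
\STATE Set $\phi_i^+=\phi_i+\frac12\sum_ay_a\chi_a$.
\STATE Let $\phi_{i+1}$ be the normalization of $\operatorname{TTSVD}_{\bd{r}}(\phi_i^+)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local Convergence]\label{thm:warm}
Let $\psi\in\bb{M}_{\bd{r}}$ be a unit vector on $p$ blocks of dimension at most $d$. Put $K=pdr_{\max}^2$ and $\delta_0=c_1\lambda_{\min}/K^2$, where $c_1>0$ is a small absolute constant. If $\dist(\phi_0,\psi)\le\delta_0$, $0<\epsilon\le\delta_0$ and $\tau\le c_1\epsilon/K$, then the iterates of \cref{alg:rgd} satisfy
$$
\dist(\phi_i,\psi)\le4^{-i}\delta_0+\epsilon/3 .
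$$
\end{theorem}

Each iteration makes at most $2K$ queries and has a classical cost that is polynomial in $K$. By the third part of \cref{thm:ensemble}, the hard states have $K\le nr^3$ and $\lambda_{\min}\ge1/(2\sqrt r)$. From a warm start, they are therefore recovered with high probability from $\operatorname{poly}(n,r,1/\epsilon)$ copies. This is the third part of the informal theorem.

\section{Technical Lemmas}\label{sec:lemmas}

The lemmas in this section prepare the construction of the encoder. Put
$$
\sigma=N^{-4},\qquad \ell=\lceil N^{15/2}\rceil,\qquad m=\ell\binom N2,\qquad L=18m^4\binom m3 .
$$
Then $N^{-1/2}\le\sigma^2\ell\le2N^{-1/2}$ and $N^2\le L\le j^{80}$. Let $\pi$ be the probability distribution on $[-1,1]^m$ with density proportional to $e^{-\|x\|^2/2}$. Its coordinates are independent and symmetric, and their common variance $v=0.29\ldots$ exceeds $1/4$.

\begin{lemma}[\cite{bl,bobkov}]\label{lem:logconcave}
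Let $x$ have density $e^{-V}$ on a convex body in $\bb{R}^m$, where $V$ is smooth and $\nabla^2V\succeq\bd{H}\succeq\bd{I}$ for a constant matrix $\bd{H}$. Then $\operatorname{Cov}(x)\preceq\bd{H}^{-1}$. Moreover, every $1$-Lipschitz function $f$ satisfies $\bb{P}(f(x)>\bb{E}f(x)+u)\le e^{-u^2/2}$ for all $u\ge0$.
\end{lemma}

We encode $x$ in a mixed product state $\bd{\xi}(x)$ of $L$ qubits. For every triple $a<a'<a''$ of coordinates, $18m^4$ of the qubits are in the state
$$
\frac12\Big(\bd{I}+\frac{x_a\bd{X}+x_{a'}\bd{Y}+x_{a''}\bd{Z}}4\Big).
$$
This matrix has its eigenvalues in $[1/4,3/4]$. The average $\bd{\omega}=\bb{E}_\pi\bd{\xi}(x)$ therefore satisfies
\begin{equation}\label{eq:omega}
4^{-L}\bd{I}\preceq\bd{\omega}\preceq(3/4)^L\bd{I}.
\end{equation}
The next lemma shows that every product outcome determines $x$ up to a constant Euclidean error, although $\|x\|$ is typically of order $\sqrt m$.

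\begin{lemma}[Localization by Product Outcomes]\label{lem:posterior}
For a product vector $b$, let $\pi_b$ be the distribution with density $\la b|\bd{\xi}(x)|b\ra/\la b|\bd{\omega}|b\ra$ with respect to $\pi$, and let $x_b$ be its mean. Then $\bb{E}_{\pi_b}\exp(\|x-x_b\|^2/8)\le5$.
\end{lemma}

\begin{proof}
Let $h_i\in\bb{R}^m$ be the Bloch vector of the $i$-th factor of $b$, placed on the triple of coordinates assigned to qubit $i$. It is a unit vector, $|h_i^\top x|\le\sqrt3$, and
$$
\la b|\bd{\xi}(x)|b\ra=2^{-L}\prod_{i=1}^L\big(1+h_i^\top x/4\big).
$$
Writing the Lebesgue density of $\pi_b$ as $e^{-V}$, we obtain
$$
\nabla^2V=\bd{I}+\sum_i\frac{h_ih_i^\top}{(4+h_i^\top x)^2}\succeq\bd{H}:=\bd{I}+\frac1{36}\sum_ih_ih_i^\top .
$$
Let the columns of $\bd{F}\in\bb{R}^{m\times3}$ be orthonormal eigenvectors for the three smallest eigenvalues of $\bd{H}$. By the Cauchy--Binet formula, the squares of the $3\times3$ minors of $\bd{F}$ sum to one. Some triple of rows thus has squared determinant at least $6/m^3$. All singular values of this submatrix are at most one, so the square of the smallest is at least $6/m^3$. It follows that $\|\bd{F}^\top h_i\|^2\ge6/m^3$ for each of the $18m^4$ qubits assigned to that triple. Hence
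$$
\Tr(\bd{F}^\top\bd{H}\bd{F})\ge\frac{18m^4}{36}\cdot\frac6{m^3}=3m .
$$
All but two eigenvalues of $\bd{H}$ are therefore at least $m$, and $\Tr\bd{H}^{-1}\le3$.

By \cref{lem:logconcave}, $\bb{E}\|x-x_b\|\le\sqrt3$, and $Y=\max\{\|x-x_b\|-\sqrt3,0\}$ satisfies $\bb{P}(Y>u)\le e^{-u^2/2}$. Integrating this tail gives $\bb{E}e^{Y^2/4}\le2$. Since $\|x-x_b\|^2\le6+2Y^2$, the expectation in the statement is at most $2e^{3/4}\le5$.
\end{proof}

Next, we use $x$ to select an element of $\bb{G}$. Index its coordinates as $x^{(i)}_{ab}$ with $1\le i\le\ell$ and $1\le a<b\le N$, and set
$$
\bd{U}(x)=e^{\sigma\bd{K}_\ell}\cdots e^{\sigma\bd{K}_1},\qquad\bd{K}_i=\sum_{a<b}x^{(i)}_{ab}\bd{\gamma}_a\bd{\gamma}_b .
$$
For a matrix $\bd{A}=\sum_w\bd{A}_w$ with $\bd{A}_w\in\bb{H}_w$, define the weighted norm
$$
\|\bd{A}\|_\theta^2=\frac1D\sum_{w=0}^j\theta^{2w}\|\bd{A}_w\|_F^2,\qquad\theta=N^{1/9}.
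$$
This norm is invariant under conjugation by $\bb{G}$.

\begin{lemma}[Nearby Labels Differ by Low Degree]\label{lem:lipschitz}
For all $x,x'\in[-1,1]^m$, we have $\|\bd{U}(x')^\dagger\bd{U}(x)\|_\theta^2\le\exp(\|x-x'\|^2/8)$.
\end{lemma}

\begin{proof}
Let $\bd{R}(x)\in SO(N)$ be the rotation induced by $\bd{U}(x)$. The exponential is $1$-Lipschitz in Frobenius norm on real antisymmetric matrices. Replacing the $\ell$ factors one at a time gives
$$
\|\bd{R}(x')^\top\bd{R}(x)-\bd{I}\|_F\le2\sqrt2\,\sigma\sum_i\|x^{(i)}-x'^{(i)}\|\le\sqrt{8\ell}\,\sigma\|x-x'\| .
$$
Let $2\varphi_1,\dots,2\varphi_j$ be the rotation angles of $\bd{R}(x')^\top\bd{R}(x)$. The square of the left side is $8\sum_a\sin^2\varphi_a$, so $\sum_a\sin^2\varphi_a\le\sigma^2\ell\|x-x'\|^2$. Up to a phase and a conjugation by $\bb{G}$,
$$
\bd{U}(x')^\dagger\bd{U}(x)=\prod_{a=1}^j(\cos\varphi_a\,\bd{I}+\sin\varphi_a\,\bd{\gamma}_{2a-1}\bd{\gamma}_{2a}).
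$$
The terms in the expansion of this product are multiples of distinct Pauli strings. A term with $u$ sine factors has degree at most $2u$. The squared weighted norm is therefore at most
$$
\prod_a(\cos^2\varphi_a+\theta^4\sin^2\varphi_a)\le\exp\big(\theta^4\sigma^2\ell\|x-x'\|^2\big).
$$
Finally, $\theta^4\sigma^2\ell\le2N^{-1/18}\le1/8$.
\end{proof}

\begin{lemma}[Isotropy]\label{lem:isotropy}
We have $\big\|D^2\,\bb{E}_\pi|\bd{U}(x)\rra\lla\bd{U}(x)|-\bd{I}\big\|\le e^{-\sqrt N/6}$.
\end{lemma}

\begin{proof}
Let $\mcal{K}(\bd{A})=\bd{K}_1\bd{A}-\bd{A}\bd{K}_1$. This map preserves $\bb{H}_w$, is skew-adjoint for the Frobenius inner product, and has norm at most $N^2$. A string of degree $w$ anticommutes with exactly $w(N-w)$ of the products $\bd{\gamma}_a\bd{\gamma}_b$, and each of these products squares to $-\bd{I}$. Thus $\bb{E}\mcal{K}^2$ acts on $\bb{H}_w$ as the scalar $-4vw(N-w)$. The odd moments of $\mcal{K}$ vanish. By Taylor's formula, for $1\le w\le j$ the norm of $\bb{E}e^{\sigma\mcal{K}}$ on $\bb{H}_w$ is at most
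$$
1-2v\sigma^2w(N-w)+\frac{\sigma^4N^8}{24}\le1-\frac{\sigma^2wN}4+\frac{\sigma^2}{24}\le e^{-\sigma^2wN/5}.
$$
The $\ell$ factors are independent, so the map $\mcal{E}(\bd{A})=\bb{E}_\pi\bd{U}\bd{A}\bd{U}^\dagger$ has norm at most $e^{-w\sqrt N/5}$ on $\bb{H}_w$. For a string $\bd{P}$ of degree $w$, expand $\mcal{E}(\bd{P})$ in the at most $N^w$ strings of that degree. The Cauchy--Schwarz inequality gives $\|\mcal{E}(\bd{P})\|\le N^{w/2}e^{-w\sqrt N/5}$.

Now $D^2|\bd{U}\rra\lla\bd{U}|=\sum_{\bd{P}}\bd{U}\bd{P}\bd{U}^\dagger\otimes\bd{P}^\top$, and the term $\bd{P}=\bd{I}$ is the identity. The norm in the statement is thus at most $\sum_{w\ge1}(N^{3/2}e^{-\sqrt N/5})^w\le e^{-\sqrt N/6}$.
\end{proof}

\section*{Proof of \cref{prop:encoder}}

Consider the completely positive map
$$
\mcal{F}(\bd{A})=D^2\,\bb{E}_\pi\big[\lla\bd{U}(x)|\bd{A}|\bd{U}(x)\rra\,\bd{\xi}(x)\big]
$$
from two cells to $L$ qubits. Choose a finite Kraus representation $\mcal{F}(\bd{A})=\sum_i\bd{T}_i\bd{A}\bd{T}_i^\dagger$ and set
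$$
\bd{T}=\sum_ig_i\bd{T}_i,
$$
where the $g_i$ are independent standard complex Gaussian variables. For every matrix $\bd{C}$ on $L$ qubits,
\begin{equation}\label{eq:mean}
\bb{E}\,\bd{T}^\dagger\bd{C}\bd{T}=D^2\,\bb{E}_\pi\big[\Tr(\bd{C}\bd{\xi}(x))\,|\bd{U}(x)\rra\lla\bd{U}(x)|\big].
\end{equation}
We show that $\bd{T}$ has both required properties with positive probability.

\textit{Estimation of $\bd{T}^\dagger\bd{T}$.} The random variables $\bar g_ig_{i'}-\delta_{ii'}$ are orthonormal, and $\mcal{F}(\bd{I})=D^2\bd{\omega}$. By \eqref{eq:omega},
$$
\bb{E}\|\bd{T}^\dagger\bd{T}-\bb{E}\bd{T}^\dagger\bd{T}\|_F^2=\sum_{i,i'}\|\bd{T}_i^\dagger\bd{T}_{i'}\|_F^2=\Tr\big(\mcal{F}(\bd{I})^2\big)\le D^4(3/4)^L .
$$
We combine Markov's inequality with \eqref{eq:mean} and \cref{lem:isotropy}. With probability at least $3/4$,
$$
\|\bd{T}^\dagger\bd{T}-\bd{I}\|\le e^{-\sqrt N/6}+2D^2(3/4)^{L/2}\le e^{-\sqrt j/7}.
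$$

\textit{Estimation for one product vector.} Fix $b$. Define $\bd{W}$ by $\bd{T}^\dagger b=|\bd{W}\rra$, and put $\bd{A}=\bd{U}(x_b)^\dagger\bd{W}$. Taking $\bd{C}=|b\ra\la b|$ in \eqref{eq:mean} and applying \cref{lem:lipschitz,lem:posterior}, we find
$$
\bb{E}\|\bd{A}\|_\theta^2=D^2\la b|\bd{\omega}|b\ra\,\bb{E}_{\pi_b}\|\bd{U}(x_b)^\dagger\bd{U}(x)\|_\theta^2\le5D^2\la b|\bd{\omega}|b\ra .
$$
The variable $\|\bd{A}\|_\theta^2$ is a positive semidefinite Hermitian form in the $g_i$. After division by its mean, it is a convex combination $Y$ of standard exponential variables. Convexity gives $\bb{E}e^{Y/2}\le2$. Hence, except with probability $2e^{-\sqrt D/2}$,
\begin{equation}\label{eq:weighted}
\|\bd{A}\|_\theta^2\le5D^{5/2}\la b|\bd{\omega}|b\ra .
\end{equation}

Let $\bd{P},\bd{P}'$ be Pauli strings and put $u=|\deg\bd{P}-\deg\bd{P}'|$. The matrix $\widetilde{\bd{P}}=\bd{U}(x_b)^\dagger\bd{P}\,\bd{U}(x_b)$ is unitary and lies in $\bb{H}_{\deg\bd{P}}$. Since the transpose of $\bd{P}'$ is $\pm\bd{P}'$,
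$$
\la b|\bd{T}(\bd{P}\otimes\bd{P}')\bd{T}^\dagger|b\ra=\pm\frac1D\Tr(\bd{W}^\dagger\bd{P}\bd{W}\bd{P}')=\pm\frac1D\sum_{w,w'}\Tr\big(\widetilde{\bd{P}}\bd{A}_w\bd{P}'\bd{A}_{w'}^\dagger\big).
$$
By \eqref{eq:triangle}, every string in $\bd{A}_w\bd{P}'\bd{A}_{w'}^\dagger$ has degree within $w+w'$ of $\deg\bd{P}'$. The corresponding trace thus vanishes unless $w+w'\ge u$. In all cases its modulus is at most $\|\bd{A}_w\|_F\|\bd{A}_{w'}\|_F$. On the event \eqref{eq:weighted}, we conclude for all $\bd{P},\bd{P}'$ that
\begin{equation}\label{eq:half}
\big|\la b|\bd{T}(\bd{P}\otimes\bd{P}')\bd{T}^\dagger|b\ra\big|\le\frac{\theta^{-u}}D\Big(\sum_w\theta^w\|\bd{A}_w\|_F\Big)^2\le(j+1)\theta^{-u}\|\bd{A}\|_\theta^2\le\frac12D^3\theta^{-u}\la b|\bd{\omega}|b\ra .
\end{equation}

\textit{Extension to all product vectors.} Let $\eta=4^{-L}\theta^{-j}/16$. Tensor products of single-qubit $(\eta/L)$-nets form an $\eta$-net of the product vectors. It has at most $(3L/\eta)^{4L}=\exp(j^{O(1)})$ points. Since $\sqrt D=2^{j/2}$, a union bound shows that, with positive probability, \eqref{eq:isometry} holds and \eqref{eq:half} holds at every point of the net. Fix such a $\bd{T}$, and note that $\|\bd{T}\|^2\le2$. For an arbitrary product vector $b$, comparison with the nearest point of the net gives
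$$
\big|\la b|\bd{T}(\bd{P}\otimes\bd{P}')\bd{T}^\dagger|b\ra\big|\le\frac12D^3\theta^{-u}\big(\la b|\bd{\omega}|b\ra+2\eta\big)+4\eta .
$$
By \eqref{eq:omega} and $u\le j$, we have $\eta\le\theta^{-u}\la b|\bd{\omega}|b\ra/16$. This proves \eqref{eq:hide}. \hfill$\square$

\section*{Proof of \cref{prop:chain}}

Label the Pauli strings on a register by $u=(a,b)\in\bb{F}_2^{2J}$, so that $\bd{P}_u$ is proportional to $\bd{X}^a\bd{Z}^b$. Write $|u|$ for the degree of $\bd{P}_u$, which is subadditive by \eqref{eq:triangle}. Write $[u,u']$ for the symplectic form, which vanishes exactly when the two strings commute. A string of degree at most $h$ is specified by at most $h$ of the $Nq\le3J$ Majorana operators. For $1\le h\le J$, this gives
\begin{equation}\label{eq:ball}
\#\{u:|u|\le h\}\le(3eJ/h)^h .
\end{equation}
In particular, at most $(300e)^{J/100}\le2^{J/10}$ labels have degree at most $2t$. Likewise, at most $(3ek^{3/2})^{J/\sqrt k}\le2^{J/10}$ tuples $(v_1,\dots,v_{k-1})$ satisfy $|v_i|\le s$ for all $i$. We also have $s\le t$.

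\textit{Choice of the codes.} We claim that there are a $J$-dimensional isotropic subspace $\bb{L}\subset\bb{F}_2^{2J}$ and linear maps $\bd{M}_1,\dots,\bd{M}_{k-1}:\bb{F}_2^J\to\bb{F}_2^{2J}$ such that:
\begin{enumerate}
\item[(C1)] $|u|>2t$ for every nonzero $u\in\bb{L}$;
\item[(C2)] $|\bd{M}_iy|>2t$ for every $i$ and every $y\ne0$;
\item[(C3)] if $|v_i|\le s$ for all $i\le k-1$ and $\sum_i[v_i,\bd{M}_iy]=0$ for all $y$, then $v_1=\dots=v_{k-1}=0$.
\end{enumerate}
Choose all these objects uniformly and independently. A given nonzero label lies in $\bb{L}$ with probability $(2^J-1)/(4^J-1)\le2^{-J}$. For $y\ne0$, the label $\bd{M}_iy$ is uniform. For a nonzero tuple $(v_i)$, the functional $y\mapsto\sum_i[v_i,\bd{M}_iy]$ is uniform, so it vanishes with probability $2^{-J}$. The total failure probability is therefore at most
$$
2^{J/10}\big(2^{-J}+k\,2^J4^{-J}+2^{-J}\big)<1,
$$
which proves the claim.

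\textit{Definition of the state.} Let $\zeta$ be a stabilizer state on one register whose stabilizer labels form $\bb{L}$. For $z=(a,b)$, let $\beta_z=|\bd{X}^a\bd{Z}^b\rra$ be the corresponding Bell state of two registers. Define
$$
\Sigma=\zeta_{A_1}\otimes\Big(2^{-J/2}\sum_{y\in\bb{F}_2^J}\ \bigotimes_{i=1}^{k-1}(\beta_{\bd{M}_iy})_{B_iA_{i+1}}\Big)\otimes\zeta_{B_k}.
$$
The summands are orthonormal by (C2). The middle factor is the image, under the Clifford maps $|z\ra\mapsto\beta_z$, of the uniform superposition over a linear code. Hence $\Sigma$ is a stabilizer state. Across a cut between two sites, each of the $2^J$ summands has Schmidt rank $2^J$. This proves the first property.

\textit{Constraints on the stabilizers.} Consider a stabilizer string of $\Sigma$ with labels $u_i$ on $A_i$ and $v_i$ on $B_i$. Its expectation in $\Sigma$ is nonzero, so $u_1,v_k\in\bb{L}$. The matrix $\bd{P}_v\otimes\bd{P}_u$ sends $\beta_z$ to a multiple of $\beta_{z+v+u}$. There must therefore be a $y_0$ with
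\begin{equation}\label{eq:shift}
v_i+u_{i+1}=\bd{M}_iy_0,\qquad i=1,\dots,k-1 .
\end{equation}
Moreover, $\bd{P}_v\otimes\bd{P}_v$ multiplies $\beta_z$ by $\pm(-1)^{[v,z]}$, with a sign that does not depend on $z$. If $y_0=0$, a nonzero expectation thus forces
\begin{equation}\label{eq:dual}
\sum_{i=1}^{k-1}[v_i,\bd{M}_iy]=0\qquad\text{for all }y .
\end{equation}

\textit{Balanced stabilizers have large degree on every bond.} Suppose that the string has a nonzero balanced profile. We claim that
\begin{equation}\label{eq:heavy}
\max\{|v_i|,|u_{i+1}|\}>t,\qquad i=1,\dots,k-1 .
\end{equation}
If $y_0\ne0$, this follows from \eqref{eq:shift}, (C2) and subadditivity. If $y_0=0$, then $u_{i+1}=v_i$ for all $i$. The imbalance is at most $s$, so all $2k$ register degrees are within $s$ of $|u_1|$. When $u_1\ne0$, they all exceed $2t-s\ge t$ by (C1). When $u_1=0$, they are all at most $s$. In that case $v_k=0$ by (C1), and $v_1=\dots=v_{k-1}=0$ by \eqref{eq:dual} and (C3). The string would then be the identity, which was excluded. This proves \eqref{eq:heavy}.

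\textit{Counting.} Fix a nonzero balanced profile $\bd{w}$ with $\bb{S}_{\bd{w}}$ nonempty. By \eqref{eq:heavy}, on each of the $k-1$ bonds we can mark one register whose degree in $\bd{w}$ exceeds $t$. By \eqref{eq:shift}, an element of $\bb{S}_{\bd{w}}$ is determined by $y_0$ and by its labels on the unmarked registers. On the other hand, $\dim\bb{H}_{\bd{w}}$ is the product, over all registers, of the number of labels with the prescribed cell degrees. Since $\binom Nw\ge2^w$ for each cell, every marked register contributes a factor of at least $2^t$. There are $2^J$ choices of $y_0$, and \eqref{eq:dilute} follows. \hfill$\square$

\section*{Proof of \cref{thm:ensemble}}

Let $j$ be the largest integer for which $J=j^{81}$ satisfies $2^{5J}\le r$. For large $r$, we have $J\ge(\log r)/6$ and $k=\Omega((\log\log r)^{1/3})$. The state \eqref{eq:state} occupies $kqL\le J^2\le n$ qubits. Fixing the remaining qubits to $|0\ra$ turns an observable of the form \eqref{eq:sep} into another of the same form. We may therefore ignore these qubits, and we treat each as a separate block in the third part. Since $kqe^{-\sqrt j/7}$ tends to zero, \eqref{eq:isometry} gives
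\begin{equation}\label{eq:total}
\tfrac12\bd{I}\preceq\Ttot^\dagger\Ttot\preceq2\bd{I}.
\end{equation}

\textit{Bond dimension and Schmidt coefficients.} Take the outputs of the encoders as blocks. Their dimension is $2^L\le2^J\le r$. Both $\bd{G}$ and $\Ttot$ factor across a cut between two blocks. The corresponding cut of $\Sigma$ differs from a cut between sites, or from a trivial cut, by at most $2J$ qubits. By \cref{prop:chain}, its Schmidt rank is at most $2^{4J}$. A cut inside a block moves at most $L\le J$ further qubits. The bond dimension of $\psi$ is thus at most $2^{5J}\le r$.

At a cut between blocks, $\psi$ has the same Schmidt rank as $\Sigma$, because $\Ttot\bd{G}$ is injective. The nonzero Schmidt coefficients of $\Sigma$ are equal, and hence at least $r^{-1/2}$. By \eqref{eq:total}, applying $\Ttot$ and normalizing each lose a factor of at most $\sqrt2$. This proves the third part.

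\textit{The mean state.} The spaces $\bb{H}_{\bd{w}}$ carry irreducible and pairwise inequivalent representations of $\bb{G}^{2kq}$. Only the zero profile carries the trivial one. Thus $\bb{E}\,\bd{G}|\Sigma\ra\la\Sigma|\bd{G}^\dagger=\bd{I}/\Dtot$, and \eqref{eq:total} gives
\begin{equation}\label{eq:meanstate}
\bar{\bd{\rho}}\preceq\frac{2\,\Ttot\Ttot^\dagger}{\Dtot}\preceq\frac4{\Dtot}\bd{I}.
\end{equation}

\textit{Decomposition of an expectation value.} Let $\bd{O}$ be a separable observable, and put
$$
\mu=\frac{\Tr(\Ttot^\dagger\bd{O}\Ttot)}{\Tr(\Ttot^\dagger\Ttot)},\qquad\bd{O}'=\frac{\bd{O}-\mu\bd{I}}2,\qquad\bd{C}=\Ttot^\dagger\bd{O}'\Ttot .
$$
Since $|\mu|\le1$, the matrix $\bd{O}'$ is again a separable observable. The matrix $\bd{C}$ is traceless and has $\|\bd{C}\|\le2$. Let $\bd{C}_{\bd{w}}$ and $\bd{\rho}_{\bd{w}}$ be the components of $\bd{C}$ and $|\Sigma\ra\la\Sigma|$ in $\bb{H}_{\bd{w}}$, so that $\bd{\rho}_{\bd{w}}=\Dtot^{-1}\sum_{\bd{P}\in\bb{S}_{\bd{w}}}\pm\bd{P}$. By \eqref{eq:total},
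\begin{equation}\label{eq:split}
\big|\la\psi|\bd{O}|\psi\ra-\mu\big|\le4\,\Big|\sum_{\bd{w}\ne\bd{0}}\Tr(\bd{C}\bd{G}\bd{\rho}_{\bd{w}}\bd{G}^\dagger)\Big|=4|F_1+F_2|,
\end{equation}
where $F_1$ collects the unbalanced profiles and $F_2$ collects the nonzero balanced ones.

\textit{Estimation of $F_1$.} This is the only step that uses separability. Let $\bd{P}$ be any Pauli string with profile $\bd{w}$. Write $\bd{O}'$ in the form \eqref{eq:sep} and apply \eqref{eq:hide} to each of the $kq$ encoders. By the triangle inequality, the degree differences of the paired cells sum to at least $\Delta(\bd{w})$. Therefore
$$
|\Tr(\bd{C}\bd{P})|\le\sum_ac_a\big|\la b_a|\Ttot\bd{P}\Ttot^\dagger|b_a\ra\big|\le D^{3kq}\theta^{-\Delta(\bd{w})}\sum_ac_a\la b_a|\bd{\omega}^{\otimes kq}|b_a\ra=2^{3kJ}\theta^{-\Delta(\bd{w})}.
$$
The matrix $\bd{G}\bd{P}\bd{G}^\dagger$ is a combination of at most $\Dtot^2$ strings with the same profile. Its coefficient vector has Euclidean norm one, and hence $\ell_1$-norm at most $\Dtot$. The state $\Sigma$ has $\Dtot$ stabilizer strings, each with weight $1/\Dtot$. For every $\bd{G}$, it follows that
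\begin{equation}\label{eq:F1}
|F_1|\le\Dtot\,2^{3kJ}\theta^{-s}=2^{5kJ}\theta^{-s}\le2^{-kJ}.
\end{equation}
The last step uses $\log\theta\ge k^3/9$, which gives $s\log\theta\ge Jk^{3/2}/9\ge6kJ$.

\textit{Estimation of $F_2$.} We have $\|\bd{\rho}_{\bd{w}}\|_F^2=|\bb{S}_{\bd{w}}|/\Dtot$ and $\sum_{\bd{w}}\|\bd{C}_{\bd{w}}\|_F^2\le4\Dtot$. The Schur orthogonality relations and \eqref{eq:dilute} yield
\begin{equation}\label{eq:F2}
\bb{E}|F_2|^2=\sum_{\bd{w}\ne\bd{0}\text{ balanced}}\frac{\|\bd{C}_{\bd{w}}\|_F^2\,\|\bd{\rho}_{\bd{w}}\|_F^2}{\dim\bb{H}_{\bd{w}}}\le4\cdot2^{J-(k-1)J/200}.
\end{equation}

Combining \eqref{eq:split}, \eqref{eq:F1} and \eqref{eq:F2}, we obtain for large $j$
$$
\operatorname{Var}\la\psi|\bd{O}|\psi\ra\le32\big(2^{-2kJ}+4\cdot2^{J-(k-1)J/200}\big)\le2^{-kJ/300}.
$$
The bound $4/\Dtot$ in \eqref{eq:meanstate} is also at most $2^{-kJ/300}$. Finally, $2^{kJ/300}\ge r^{k/1800}\ge\Gamma$ for a small absolute constant $c$. This proves the first two parts. \hfill$\square$

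\section*{Proof of \cref{thm:warm}}

Consider one iteration from a unit vector $\phi\in\bb{M}_{\bd{r}}$ with tangent space $\bb{T}$ and $\delta=\dist(\phi,\psi)\le\delta_0$. Choose the phase of $\psi$ so that $\alpha=\la\phi|\psi\ra\ge0$. Then $\|\psi-\phi\|=\delta$ and $1-\alpha=\delta^2/2$. We can write $\psi=\alpha\phi+\psi_\perp$, where $\psi_\perp$ is orthogonal to $\phi$ and $\|\psi_\perp\|\le\delta$.

\textit{Estimation of the tangent component.} By \eqref{eq:walgate},
$$
\la\psi|\bd{O}_{\phi,\chi_a}|\psi\ra=2\alpha\operatorname{Re}\la\chi_a|\psi_\perp\ra+\la\psi_\perp|\bd{O}_{\phi,\chi_a}|\psi_\perp\ra .
$$
Hence $|y_a/2-\operatorname{Re}\la\chi_a|\psi_\perp\ra|\le\delta^2+\tau/2$. We also have $\mcal{P}_{\bb{T}}\psi=\alpha\phi+\sum_a\operatorname{Re}\la\chi_a|\psi_\perp\ra\,\chi_a$, with at most $2K$ terms in the sum. Therefore
$$
\|\phi^+-\mcal{P}_{\bb{T}}\psi\|\le\delta^2/2+\sqrt{2K}\,(\delta^2+\tau/2).
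$$

\textit{Estimation of the normal component.} At cut $i$, write $\psi$ as a $2\times2$ block matrix $(\bd{\Psi}_{ab})$ with respect to the Schmidt spaces of $\phi$ and their complements. The off-diagonal blocks have Frobenius norm at most $\delta$. By Weyl's inequality, the $r_i\times r_i$ block $\bd{\Psi}_{11}$ has smallest singular value at least $\lambda_{\min}-2\delta\ge\lambda_{\min}/2$. The whole matrix has rank $r_i$, so $\bd{\Psi}_{22}=\bd{\Psi}_{21}\bd{\Psi}_{11}^{-1}\bd{\Psi}_{12}$ and $\|\bd{\Psi}_{22}\|_F\le2\delta^2/\lambda_{\min}$. The $i$-th term of \eqref{eq:tangent}, applied to $\psi$, has norm at most $\|\bd{\Psi}_{22}\|_F$. Thus
$$
\|\psi-\mcal{P}_{\bb{T}}\psi\|\le2p\delta^2/\lambda_{\min}.
$$

\textit{Retraction.} The TTSVD increases the distance to $\psi$ by a factor of at most $1+\sqrt p$, and normalization by a factor of at most two. For an absolute constant $C\ge1$, the next error therefore satisfies
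$$
\delta'\le C\big(K^2\delta^2/\lambda_{\min}+K\tau\big)\le(\delta+\epsilon)/4,
$$
provided that $c_1\le1/(4C)$. In particular, $\delta'\le\delta_0<\lambda_{\min}$, so the next iterate again has TT rank exactly $\bd{r}$. The theorem follows by induction. \hfill$\square$

\section{Conclusion and Discussion}

We have shown that a polynomial bond dimension is not enough for efficient tomography from the expectation values of single-qubit measurements, even for pure states and with unrestricted adaptivity. The states in our construction are learned efficiently with entangled observables, and also with single-qubit measurements once a warm start is available. An efficient initialization for this setting must therefore assume more about the state, use entangled measurements, or process complete measurement records in a way that statistical queries cannot simulate.

Three questions remain open. The first is whether the hardness extends to all polynomial-time algorithms under a standard cryptographic assumption. The second concerns the true growth of the exponent. Our bound is asymptotic, with very large constants, and we have not optimized the power of $\log\log r$. The third is to find conditions, natural for laboratory states, under which separable observables do provide a warm start at polynomial cost.

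\end{document}
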